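# Mercer expansions of radial kernels with eigenfunctions uniformly bounded in $\mathcal L_\infty$

Claude

*Autonomous unpublished manuscript*

## Abstract

Many results on kernel machines assume that the Mercer eigenfunctions of the kernel are uniformly bounded. Bisiacco and Pillonetto showed that, for radial kernels on the real line, no finite measure has this property. For the Gaussian kernel they built a substitute expansion, not derived from a measure, with bounded basis functions and weights in $\ell_p$ for all $p>1$. We show that true Mercer expansions can do the same. Every continuous radial kernel that is positive semidefinite in all dimensions and vanishes at infinity has a Mercer expansion on $\mathbb R^d$, with respect to a locally finite measure of full support, with uniformly bounded eigenfunctions and eigenvalues of order $1/k$. This covers the Gaussian, Laplace, Matérn and Cauchy kernels. The threshold is exact: the eigenvalues of such an expansion can lie below a nonincreasing sequence $a_k$ if and only if $\limsup k a_k>0$. Under a suitable probability measure of full support, the eigenfunctions grow as slowly as one wishes. For the Gaussian kernel we also obtain bounded eigenfunctions, with eigenvalues in every $\ell_p$, $p>1$, under a measure with a smooth positive density.

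## 1 Introduction

Kernel methods estimate functions inside a reproducing kernel Hilbert space (RKHS), and much of their theory is expressed through the Mercer expansion of the kernel with respect to a measure (Rasmussen and Williams, 2006; Steinwart and Christmann, 2008). A kernel has many expansions. The Mercer ones are singled out by a double orthogonality, in the RKHS and in $\mathcal L^2$, which links the regularizer to the mean square error. On noncompact domains they exist for infinite measures as well as finite ones (Sun, 2005).

Several analyses require the eigenfunctions to be uniformly bounded (Steinwart et al., 2009; Mendelson and Neeman, 2010; Vakili et al., 2021). Smoothness of the kernel does not guarantee this (Zhou, 2002; Minh et al., 2006), and the assumption is hard to verify even for standard kernels (Janz et al., 2026). For the Gaussian kernel it fails under a Gaussian measure (see Barzilai and Shamir, 2023), while Dommel and Pichler (2024) obtain polynomial bounds on the cube. Some consistency results need only a bounded expansion, Mercer or not, with summable weights (Giaretta et al., 2023).

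The closest work is that of Bisiacco and Pillonetto (2024), who consider scalar inputs ranging over the whole line. They prove that a radial kernel vanishing at infinity has no bounded expansion with weights in $\ell_1$. In particular, no finite measure gives it bounded eigenfunctions. They then leave the Mercer setting and construct a bounded expansion of the Gaussian kernel with weights in $\ell_p$ for every $p>1$. This leaves open whether the Gaussian kernel has bounded Mercer eigenfunctions under any measure at all, and what eigenvalues they could have.

We answer these questions in every dimension and for all scale mixtures of Gaussians. Bounded Mercer expansions exist, their eigenvalues can be of order $1/k$, and they cannot be $o(1/k)$. The last statement does not follow from the $\ell_1$ obstruction, since it also excludes sequences such as $1/(k\log k)$. Existence comes from an inverse spectral theorem, which produces a measure with prescribed groups of eigenvalues and flat eigenfunctions. The same theorem shows that probability measures can come arbitrarily close to having bounded eigenfunctions.

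Bisiacco and Pillonetto reduce sup norms by taking orthogonal combinations of well separated bumps. Diluting one bad function among many good ones is also a classical device for orthogonal systems (Olevskii, 1975). In a Mercer expansion these combinations cannot be chosen, so the measure has to force them. We place distant point masses in resonance with the eigenfunction to be flattened. The mechanism is familiar from tunnelling between potential wells (Helffer and Sjöstrand, 1984) and from the construction of differential operators with prescribed eigenvalues (Colin de Verdière, 1987; Hempel et al., 1997). Here it must control all the eigenfunctions with a single constant, also for kernels with long range. Section 2 states the results and Section 3 proves them.

## 2 The main result

Fix $d\ge1$ and let $\|\cdot\|_\infty$ be the supremum norm on $\mathbb R^d$. By a *radial kernel* we mean

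$$
K(x,y)=F(|x-y|),\qquad F(r)=\int_{(0,\infty)}e^{-sr^2}\,d\sigma(s),\qquad x,y\in\mathbb R^d, \tag{1}
$$

where $\sigma$ is a probability measure. By a theorem of Schoenberg (1938), these are exactly the continuous $F$ with $F(0)=1$ and $F(\infty)=0$ that define a positive semidefinite kernel in every dimension. Examples are the Gaussian, Laplace, Matérn, Cauchy and inverse multiquadric kernels. The domain denoted by $\mathbb R^2$ in Bisiacco and Pillonetto (2024) corresponds to $d=1$.

**Definition 1.** A *Mercer expansion* of $K$ with respect to a Borel measure $\mu$, finite or not, is an identity

$$
K(x,y)=\sum_{k=1}^{\infty}\lambda_k\psi_k(x)\psi_k(y)\qquad\text{for all }x,y\in\mathbb R^d,
$$

where $\lambda_1\ge\lambda_2\ge\dots>0$ tend to zero and the $\psi_k$ are orthonormal in $\mathcal L^2_\mu$. It is *bounded* if $\sup_k\|\psi_k\|_\infty<\infty$.

In this situation $\int K(x,y)\psi_k(y)\,d\mu(y)=\lambda_k\psi_k(x)$ for all $x$, and $\mu(\mathbb R^d)=\sum_k\lambda_k$.

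**Theorem 2.** *Let $K$ be a radial kernel on $\mathbb R^d$.*

1. *There is $c>0$, depending only on $K$ and $d$, such that every Mercer expansion with $\|\psi_k\|_\infty\le M$ for all $k$ satisfies $\limsup_k k\lambda_k\ge c/M^2$.*
2. *There is a locally finite measure of full support with respect to which $K$ has a bounded Mercer expansion with $\lambda_k\asymp 1/k$.*
3. *Let $a_k$ be positive and nonincreasing. Then $K$ has a bounded Mercer expansion with $\lambda_k\le a_k$ for all $k$ if and only if $\limsup_k ka_k>0$.*

Finite measures cannot give bounded eigenfunctions. The next result shows that no rate of growth can be added to this statement.

**Theorem 3.** *Let $K$ be a radial kernel on $\mathbb R^d$.*

1. *For every positive nondecreasing sequence $\omega_k\to\infty$ there is a probability measure of full support whose Mercer eigenfunctions satisfy $\|\psi_k\|_\infty=O(\omega_k)$.*
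2. *For every $\gamma>1$ there is a probability measure of full support with $\lambda_k\asymp k^{-\gamma}$ and $\|\psi_k\|_\infty=O(k^{(\gamma-1)/2})$. No Mercer expansion with $\lambda_k=O(k^{-\gamma})$ has a smaller growth exponent.*

All these existence statements are cases of the following inverse spectral theorem.

**Proposition 4.** *For every radial kernel on $\mathbb R^d$ there is a constant $\kappa$ with the following property. Let $\Lambda_1>\Lambda_2>\dots$ tend to zero, let $I_j\subset(\Lambda_j/2,2\Lambda_j)$ be pairwise disjoint open intervals with $\Lambda_j\in I_j$, and let $m_j$ be powers of two. Then $K$ has a Mercer expansion, with respect to a locally finite measure of full support, whose eigenvalues are distinct and lie in $\bigcup_jI_j$, with exactly $m_j$ of them in $I_j$, and*

$$
\lambda_k\|\psi_k\|_\infty^2\le\frac{\kappa}{m_j}\qquad\text{whenever }\lambda_k\in I_j .
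$$

The measures built in the proof are sums of point masses on a dense set. For the Gaussian kernel atoms can be avoided, and one can start from any compactly supported measure.

**Theorem 5.** *Let $K(x,y)=\exp(-|x-y|^2/\eta)$, let $\mu_0$ be a finite measure with compact support, possibly zero, and let $\epsilon>0$. There is a positive function $w\in C^\infty(\mathbb R^d)$, with $w(x)<\epsilon$ for $|x|\le1/\epsilon$, such that $K$ has a Mercer expansion with respect to $\mu_0+w\,dx$ satisfying*

$$
\|\psi_k\|_\infty\le1\quad\text{for all }k,\qquad (\lambda_k)\in\ell_p\quad\text{for all }p>1 .
$$

The constructions use the room available at infinity. They make no claim about measures confined to a compact set.

## 3 Proof of the main result

We begin by moving the problem to the RKHS $\mathcal H$ of $K$. Write $\|\cdot\|$ for its norm and $K_x=K(x,\cdot)$, so that $\|K_x\|=1$. Every $f\in\mathcal H$ satisfies $\|f\|_\infty\le\|f\|$. Being a uniform limit of combinations of the $K_x$, it is continuous and vanishes at infinity.

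By (1) we have $K(x,y)=\int e^{i\xi\cdot(x-y)}S(\xi)\,d\xi$, where $S$ is a mixture of Gaussian densities. Thus $S$ is bounded below by a positive multiple of a Gaussian, and

$$
\Big\|\sum_jc_jK_{y_j}\Big\|^2=\int\Big|\sum_jc_je^{i\xi\cdot y_j}\Big|^2S(\xi)\,d\xi. \tag{2}
$$

In particular the $K_x$ are linearly independent. The space $\mathcal H$ contains every real function $\int e^{i\xi\cdot x}\hat f(\xi)\,d\xi$ with $\int|\hat f|^2/S<\infty$, and its norm is translation invariant.

Put $e_k=\sqrt{\lambda_k}\,\psi_k$. Definition 1 is equivalent to saying that the $e_k$ form an orthonormal basis of $\mathcal H$ and

$$
\int f^2d\mu=\sum_k\lambda_k\langle f,e_k\rangle^2\qquad\text{for all } f\in\mathcal H. \tag{3}
$$

Indeed, given a Mercer expansion, the map $c\mapsto\sum c_ke_k$ is a partial isometry from $\ell_2$ onto $\mathcal H$ (Steinwart and Christmann, 2008, Theorem 4.21). The series also converges in $\mathcal L^2_\mu$, with squared norm $\sum\lambda_kc_k^2$. So the map is injective, hence unitary, and (3) holds. The converse follows by polarization. Taking $f=K_x$ in (3) shows that $\mu$ is locally finite.

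Every Mercer expansion satisfies

$$
\sum_k\lambda_k\|\psi_k\|_\infty^2=\infty. \tag{4}
$$

Otherwise $1=\sum_ke_k(x)^2$ would tend to zero at infinity, by dominated convergence. This is the obstruction of Bisiacco and Pillonetto (2024).

For a finite measure $\nu$, let $T_\nu$ be the integral operator of $K$ on $\mathcal L^2_\nu$. Let $C_\nu$ be the positive operator on $\mathcal H$ with quadratic form $\int f^2d\nu$. These compact operators have the same nonzero eigenvalues. Their unit eigenvectors $u\in\mathcal L^2_\nu$ and $e\in\mathcal H$ are related by

$$
u=\lambda^{-1/2}e,\qquad e=\lambda^{-1/2}\int u(y)K_y\,d\nu(y). \tag{5}
$$

We call $(\lambda,e)\in\mathbb R\times\mathcal H$, with $\lambda>0$ and $\|e\|=1$, an *eigenpair of $\nu$*. It is *simple* if $\lambda$ is a simple eigenvalue. Convergence of eigenvectors is always understood after a choice of signs.

### 3.1 Non-existence of bounded Mercer expansions with eigenvalues $o(1/k)$

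We prove part 1 of Theorem 2. Suppose $\|\psi_k\|_\infty\le M$ for all $k$. By (4), $\mu$ is infinite.

Fix $h(x)=e^{-a|x|^2}$ with $a>0$ so small that $h\in\mathcal H$, and put $\delta=1/(4+4\|h\|^2)$. Partition $\mathbb R^d$ into a grid of cubes $Q$, with centres $x_Q$, so fine that $\|K_y-K_{x_Q}\|^2\le\delta$ for $y\in Q$. Then $K_{x_Q}^2\ge1/2$ on $Q$, and (3) gives

$$
\mu(Q)\le2\sum_k\lambda_ke_k(x_Q)^2\longrightarrow0\qquad\text{as }|x_Q|\to\infty .
$$

The limit holds because $\lambda_k\to0$, $\sum_ke_k^2=1$ and each $e_k$ vanishes at infinity.

Call $Q$ *dominant* if $\mu(Q')\le\mu(Q)e^{|x_{Q'}-x_Q|}$ for all cubes $Q'$. Given any cube $Q_0$, let $Q$ maximize $\mu(Q)e^{-|x_Q-x_{Q_0}|}$. By the triangle inequality $Q$ is dominant, and $\mu(Q_0)\le\mu(Q)e^{-|x_Q-x_{Q_0}|}$. If there were only finitely many dominant cubes, this bound would make $\mu$ finite. So there are dominant cubes of arbitrarily small mass $w=\mu(Q)>0$. Each of them satisfies

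$$
\int h(y-x_Q)^2\,d\mu(y)\le Aw,\qquad A=\sum_{Q'}e^{|x_{Q'}-x_Q|}\sup_{y\in Q'}h(y-x_Q)^2,
$$

where $A$ depends only on $K$ and $d$.

For such a cube and $t>0$, define

$$
\tau(t)=\sum_k\frac{t}{\lambda_k+t}\,e_k(x_Q)^2=\sup_{f\ne0}\frac{f(x_Q)^2}{\|f\|^2+t^{-1}\int f^2d\mu}.
$$

The second equality follows from (3) and the Cauchy–Schwarz inequality. Taking $f=h(\cdot-x_Q)$ gives $\tau(Aw)\ge4\delta$.

On the other hand, for every $f\in\mathcal H$ there is $y\in Q$ with $f(y)^2\le w^{-1}\int f^2d\mu$. Therefore

$$
f(x_Q)^2\le\big(|f(y)|+\sqrt\delta\,\|f\|\big)^2\le\Big(\frac tw+\delta\Big)\Big(t^{-1}\!\int f^2d\mu+\|f\|^2\Big),
$$

so $\tau(\delta w)\le2\delta$. Using $\frac t{\lambda+t}-\frac{t'}{\lambda+t'}\le\min(t/\lambda,\lambda/t')$ and $e_k^2\le M^2\lambda_k$, we obtain

$$
2\delta\le\tau(Aw)-\tau(\delta w)\le M^2\sum_k\min\Big(Aw,\frac{\lambda_k^2}{\delta w}\Big).
$$

Let $\ell>\limsup k\lambda_k$ and split the sum at $n=\lceil\ell/w\rceil$. For small $w$ it is at most

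$$
Awn+\frac{\ell^2}{\delta wn}\le A\ell+Aw+\frac\ell\delta .
$$

Letting $w\to0$ gives $\ell M^2\ge2\delta/(A+1/\delta)$, which proves the claim. ∎

### 3.2 Spreading an eigenfunction over distant atoms

Let $\nu$ be a finite measure with compact support and $(\Lambda,e)$ one of its eigenpairs. Put $u=e/\sqrt\Lambda$. A *remote extension* of $\nu$ is a sequence of measures

$$
\nu^l=\nu+\sum_{i=1}^{n-1}w_i^l\,\delta_{x_i^l},\qquad w_i^l\to\Lambda,\quad|x_i^l|\to\infty,\quad|x_i^l-x_j^l|\to\infty\ \ (i\ne j).
$$

Let $\iota_i$ be the normalized indicator function of the $i$-th new atom. These functions identify $\mathcal L^2_{\nu^l}$ with $\mathcal L^2_\nu\oplus\mathbb R^{n-1}$, and $T_{\nu^l}\to T_\nu\oplus\Lambda I$ in norm.

We say that the extension *spreads $e$ over $n$ eigenfunctions with constant $\kappa_0$* if $T_{\nu^l}$ has $n$ simple eigenvalues tending to $\Lambda$ whose unit eigenvectors converge to vectors

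$$
U_{k0}\,u+\sum_{i=1}^{n-1}U_{ki}\,\iota_i,\qquad\text{with } U_{ki}^2\le\kappa_0/n\ \text{ for all }k,i .
$$

The map $v\mapsto\int v(y)K_y\,d\nu^l(y)$ from $\mathcal L^2_{\nu^l}$ to $\mathcal H$ has norm $\|T_{\nu^l}\|^{1/2}$, which is bounded in $l$. By (5), the corresponding eigenfunctions $e_k^l$ therefore differ from $U_{k0}e+\sum_iU_{ki}K_{x_i^l}$ by $o(1)$ in $\mathcal H$. The functions $e$ and $K_{x_i^l}$ are bounded by one, vanish at infinity and move apart. Hence

$$
\limsup_l\|e_k^l\|_\infty^2\le\kappa_0/n. \tag{6}
$$

By the same use of (5), every simple eigenpair of $\nu$ with eigenvalue different from $\Lambda$ is the limit in $\mathbb R\times\mathcal H$ of simple eigenpairs of $\nu^l$. Spreading thus flattens one eigenfunction and disturbs the others as little as we wish.

#### 3.2.1 Two preliminary lemmas

The first is a standard form of degenerate perturbation theory.

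**Lemma 6.** *Let $T$ be compact and self-adjoint, with an eigenvalue $\Lambda>0$ and eigenspace $V$. Let $E_l$ be self-adjoint and let $g_l>0$ tend to zero, with $\|E_l\|^2=o(g_l)$. Suppose that the compression of $E_l/g_l$ to $V$ converges to $Q$. Then the eigenvalues of $T+E_l$ that tend to $\Lambda$ are $\Lambda+g_l(q+o(1))$, where $q$ runs over the eigenvalues of $Q$. If $q$ is simple, the corresponding eigenvalue is eventually simple and its unit eigenvector converges to that of $Q$.*

*Proof.* Let $\Pi_l$ be the spectral projection of $T+E_l$ for a small fixed neighbourhood of $\Lambda$. By the resolvent formula it differs from the projection onto $V$ by $O(\|E_l\|)$. For $v,v'\in V$ we have $\Pi_lv\to v$ and

$$
\langle(T+E_l-\Lambda)\Pi_lv,\Pi_lv'\rangle=\langle E_lv,\Pi_lv'\rangle=\langle E_lv,v'\rangle+O(\|E_l\|^2).
$$

Apply $\Pi_l$ to an orthonormal basis of $V$. In the resulting basis of the range of $\Pi_l$, the matrix of $(T+E_l-\Lambda)/g_l$ converges to that of $Q$. ∎

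Now let $\nu=\sum_{i=1}^Nw_i\delta_{y_i}$ and let $G=(K(y_i,y_j))$ be the Gram matrix. The eigenfunctions of $\nu$ are the functions $\sum_ic_iK_{y_i}$ with

$$
w_i(Gc)_i=\lambda c_i,\qquad i=1,\dots,N. \tag{7}
$$

**Lemma 7.** *Fix the points $y_i$ and a nonzero homogeneous polynomial $P$ on $\mathbb R^N$. For almost every $w\in(0,\infty)^N$, every nonzero solution $c$ of (7) satisfies $P(c)\ne0$.*

*Proof.* Let $c$ be a solution with $|c|=1$ and $P(c)=0$, and let $J=\{i:c_i\ne0\}$. Then $c$ lies in a null subset $Z_J$ of the unit sphere of $\mathbb R^J$ that does not depend on $w$. If $J$ contains all the indices, $Z_J$ is the zero set of $P$. Otherwise it is defined by $(Gc)_i=0$ for a fixed $i\notin J$, a nontrivial equation because $G$ has positive entries.

For $i\in J$, (7) gives $(Gc)_i\neq0$ and $w_i=\lambda c_i/(Gc)_i$. So $(w_i)_{i\in J}$ lies in the image of a null subset of $Z_J\times(0,\infty)$ under a smooth map between manifolds of dimension $|J|$. This image is null, and there are finitely many sets $J$. ∎

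#### 3.2.2 The case of rapidly decaying kernels

Assume that $F'(r)/F(r)$ does not tend to zero as $r\to\infty$. This holds for the Gaussian, Laplace and Matérn kernels.

**Lemma 8.** *For every finite set $Y=\{y_1,\dots,y_N\}$ there is a nonzero $\zeta\in\mathbb R^N$ with the following property. Let $\nu$ have support $Y$ and let $(\Lambda,e)$ be a simple eigenpair, with $e=\sum c_iK_{y_i}$ and $\zeta\cdot c\ne0$. Then $e$ can be spread over any number $n$ of eigenfunctions with constant $2$.*

*Proof.* Choose $\epsilon>0$ and $R=R_l\to\infty$ with $-F'(2R)/F(2R)\ge\epsilon$. By (1), $\log F(\sqrt t)$ is convex in $t$, so $-F'(r)/(rF(r))$ is nonincreasing. Thus $-F'(r)/F(r)\ge\epsilon r/(2R)$ for $r\le2R$. Integration gives

$$
F(bR)=o(F(aR))\qquad\text{for fixed }0<a<b\le2. \tag{8}
$$

Fix a unit vector $\mathbf n$, and put $x_1=R\mathbf n$ and $\zeta^l=(K(x_1,y_i))_{i\le N}$. Along a subsequence $\zeta^l/|\zeta^l|$ converges, and we call the limit $\zeta$.

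We may assume $n\ge2$ and $\zeta\cdot c>0$. Then $g=e(x_1)=\zeta^l\cdot c$ is eventually positive and of the same order as $|\zeta^l|$. The distances from $x_1$ to $Y$ are $R+O(1)$, so (8) gives $F(1.1R)=o(g)$ and $g=o(F(0.9R))$. The number $L$ defined by $F(L)=g$ therefore lies between $0.9R$ and $1.1R$.

Place atoms of weight $\Lambda$ at the points

$$
x_i=(R+(i-1)L)\,\mathbf n,\qquad i=1,\dots,n-1 .
$$

Then $T_{\nu^l}=(T_\nu\oplus\Lambda I)+E_l$ with $\|E_l\|=O(g)$, and

$$
\langle E_lu,\iota_1\rangle=\Lambda e(x_1)=\Lambda g,\qquad\langle E_l\iota_i,\iota_{i+1}\rangle=\Lambda F(L)=\Lambda g .
$$

The diagonal entries of $E_l$ in the basis $u,\iota_1,\dots,\iota_{n-1}$ vanish. The remaining entries involve distances larger than $1.1R$ and are $o(g)$.

Lemma 6 applies, with $Q$ equal to $\Lambda$ times the adjacency matrix of a path on $n$ vertices. Its eigenvalues $2\Lambda\cos\frac{k\pi}{n+1}$, $k=1,\dots,n$, are simple. Its unit eigenvectors have entries

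$$
U_{ki}=\sqrt{\frac2{n+1}}\,\sin\frac{k(i+1)\pi}{n+1},
$$

so $U_{ki}^2\le2/n$. ∎

#### 3.2.3 The case of slowly decaying kernels

Assume now that $F'(r)/F(r)\to0$, as for the Cauchy kernel. Then $F(R+s)/F(R)\to1$ uniformly for bounded $s$. Consequently, for finitely supported measures $\mathcal A,\mathcal B$ and functions $u,v$ on their supports,

$$
\iint K(x,y+R\mathbf n)\,u(x)v(y)\,d\mathcal A(x)\,d\mathcal B(y)=F(R)\Big(\int u\,d\mathcal A\int v\,d\mathcal B+o(1)\Big). \tag{9}
$$

Interactions beyond nearest neighbours may no longer be negligible. We replace the path by repeated doubling, which resembles the sum and difference algorithm of Bisiacco and Pillonetto (2024).

Define the *charge* of $f=\sum c_iK_{y_i}$ by $\chi(f)=\sum c_i$.

**Lemma 9.** *Let $\nu$ be finitely supported and let $(\Lambda,e)$ be a simple eigenpair with $\rho=|\chi(e)|\notin\{0,1\}$. Let $n$ be a power of two and $\kappa_0=\exp(2|\rho^2-1|)$. Then $e$ can be spread over $n$ eigenfunctions with constant $\kappa_0$. There is also a sequence of measures with exactly $n$ atoms whose eigenvalues are simple and tend to $\Lambda$, and whose eigenfunctions satisfy (6).*

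*Proof.* After rescaling $\nu$ and changing the sign of $e$, assume $\Lambda=1$ and $\chi(e)=\rho$. By (7), $\int u\,d\nu=\rho$.

*The limiting eigenvectors.* Define $\rho_r>0$ by $\rho_r^2-1=2^{-r}(\rho^2-1)$, and put $\theta_r=\arctan\rho_r\ne\pi/4$. Starting from $U_0=V_0=1$, define orthogonal matrices

$$
U_{r+1}=\frac1{\sqrt2}\begin{pmatrix}U_r&V_r\\-U_r&V_r\end{pmatrix},\qquad
V_{r+1}=\begin{pmatrix}\cos\theta_r\,V_r&\sin\theta_r\,V_r\\-\sin\theta_r\,V_r&\cos\theta_r\,V_r\end{pmatrix}.
$$

They have three properties.

(a) The squared entries of $U_r$ and $V_r$ are at most $2^{-r}\prod_{j<r}(1+|\cos2\theta_j|)$. This is at most $\kappa_02^{-r}$, because $|\cos2\theta_j|\le|\rho_j^2-1|$.

(b) The matrix of the squared entries of $V_r$ is invertible. It is a Kronecker product of $2\times2$ matrices with determinants $\cos2\theta_j\ne0$.

(c) The vectors $a_r=U_r(\rho,1,\dots,1)^{\mathsf T}$ and $b_r=V_r(1,\dots,1)^{\mathsf T}$ satisfy $a_r=\rho_rb_r$ and have no zero entry. Indeed, if this holds for $r$, then

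$$
a_{r+1}=\frac1{\sqrt2}\begin{pmatrix}(1+\rho_r)b_r\\(1-\rho_r)b_r\end{pmatrix},\qquad
b_{r+1}=\cos\theta_r\begin{pmatrix}(1+\rho_r)b_r\\(1-\rho_r)b_r\end{pmatrix},
$$

and $1/(\sqrt2\cos\theta_r)=\rho_{r+1}$.

*The inductive claim.* For each $r$ there are sequences of measures $\mathcal A^l$ and $\mathcal B^l$ such that:

- $\mathcal A^l$ is a remote extension of $\nu$ by $2^r-1$ atoms;
- $\mathcal B^l$ consists of $2^r$ atoms, with weights tending to one and mutual distances tending to infinity;
- the $2^r$ eigenvalues of $\mathcal A^l$ that tend to one are simple and are exactly the eigenvalues of $\mathcal B^l$;
- with a common numbering of these eigenvalues, the unit eigenvectors of $T_{\mathcal A^l}$ and $T_{\mathcal B^l}$ converge to the rows of $U_r$ and $V_r$, respectively.

By (a) and the argument leading to (6), the claim proves both assertions of the lemma. For $r=0$ take $\mathcal A^l=\nu$ and $\mathcal B^l=\delta_0$.

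*The inductive step.* Assume the claim for $r$ and write $\theta=\theta_r$. Fix $\epsilon>0$ so small that $[\theta-\epsilon,\theta+\epsilon]\subset(0,\pi/2)\setminus\{\pi/4\}$. Then fix a large $l$ and write $\mathcal A,\mathcal B$ for $\mathcal A^l,\mathcal B^l$. Let $\lambda_k$ be their common eigenvalues and $u_k,v_k$ the unit eigenvectors. Put

$$
\alpha_k=\int u_k\,d\mathcal A,\qquad\beta_k=\int v_k\,d\mathcal B .
$$

By (c), if $l$ is large then $\beta_k\ne0$ and $\alpha_k/(\rho_r\beta_k)$ is as close to one as we wish.

The eigenvalues of $\mathcal B$ depend smoothly on its weights, with $\partial\lambda_k/\partial w_i=\lambda_kv_{ki}^2/w_i$, where $v_{ki}$ are the coordinates of $v_k$ in the normalized indicators. By (b) this Jacobian is invertible for large $l$. The inverse function theorem lets us prescribe all the eigenvalues near their present values by a smooth change of the weights.

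Let $g>0$ tend to zero. Define $\mathcal A'$ as the sum of $\mathcal A$ and the translate of $\mathcal B$ by $R\mathbf n$, where $F(R)=g/\rho_r$. By (9) and Lemma 6, each $\lambda_k$ splits into two simple eigenvalues

$$
\lambda_k\pm g\,\frac{\alpha_k\beta_k}{\rho_r}+o(g), \tag{10}
$$

with eigenvectors tending to $(\pm u_k,v_k)/\sqrt2$.

To define $\mathcal B'$, take parameters in the box $|s_k|\le\epsilon$, $|\vartheta_k-\theta|\le\epsilon$, and put $t_k=\beta_k^2\sin2\theta\cot2\vartheta_k$. Take two copies of $\mathcal B$. Adjust their weights so that the eigenvalues of the first are $\lambda_k+g(s_k+t_k)$ and those of the second are $\lambda_k+g(s_k-t_k)$. The weights change by $O(g)$. Translate the second copy by $R'\mathbf n$, where $F(R')=g\sin2\theta$, and let $\mathcal B'$ be the sum of the two copies.

Then $T_{\mathcal B'}$ is a perturbation of $T_{\mathcal B}\oplus T_{\mathcal B}$ of size $O(g)$. On the eigenspace of $\lambda_k$, the matrix $Q$ of Lemma 6 is

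$$
s_kI+\frac{\beta_k^2\sin2\theta}{\sin2\vartheta_k}\begin{pmatrix}\cos2\vartheta_k&\sin2\vartheta_k\\\sin2\vartheta_k&-\cos2\vartheta_k\end{pmatrix}.
$$

Hence $\mathcal B'$ has the simple eigenvalues

$$
\lambda_k+gs_k\pm g\,\frac{\beta_k^2\sin2\theta}{\sin2\vartheta_k}+o(g), \tag{11}
$$

with eigenvectors tending to $(\cos\vartheta_k\,v_k,\sin\vartheta_k\,v_k)$ and $(-\sin\vartheta_k\,v_k,\cos\vartheta_k\,v_k)$. These estimates are uniform on the box, since Lemma 6 applies along every convergent sequence of parameters.

The pairs (10) and (11) coincide exactly when their midpoints and their gaps agree. After normalization these conditions read

$$
s_k+o(1)=0,\qquad\frac{\sin2\theta}{\sin2\vartheta_k}-\frac{\alpha_k}{\rho_r\beta_k}+o(1)=0 .
$$

The left sides are continuous in the parameters. For small $g$, the first has opposite signs on the faces $s_k=\pm\epsilon$. The second has opposite signs on the faces $\vartheta_k=\theta\pm\epsilon$ if $l$ was chosen large enough, because $\sin2\vartheta$ is strictly monotone between them. The Poincaré–Miranda theorem states that a continuous map on a box, each of whose components has opposite signs on the corresponding pair of faces, has a zero. So the eigenvalues can be matched exactly.

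Finally let $\epsilon\to0$, choosing for each $\epsilon$ first $l$ large and then $g$ small. The eigenvectors of $\mathcal A'$ and $\mathcal B'$ converge to the rows of $U_{r+1}$ and $V_{r+1}$. This proves the claim for $r+1$. ∎

#### 3.2.4 Keeping the charge bounded

The constant in Lemma 9 depends on the charge. To obtain a uniform constant we must choose with care the order in which points enter the support.

For a nonempty finite set $Y$, let $\mathcal H_Y=\operatorname{span}\{K_y:y\in Y\}$ and let $P_Y$ be the orthogonal projection onto it. The squared norm of $\chi$ on $\mathcal H_Y$ is $\operatorname{mag}(Y)=\mathbf 1^{\mathsf T}G^{-1}\mathbf 1$, the magnitude of the Gram matrix in the terminology of Leinster (2013). For $z\notin Y$, let $N_{Y,z}$ be a unit vector of $\mathcal H_{Y\cup\{z\}}$ orthogonal to $\mathcal H_Y$, and put

$$
\Delta(Y,z)=\chi(N_{Y,z})^2=\operatorname{mag}(Y\cup\{z\})-\operatorname{mag}(Y).
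$$

**Lemma 10.** *There is $\Gamma\ge2$, depending only on $K$ and $d$, with the following property. For every nonempty finite $Y$ and every $y\notin Y$, there are distinct points $z_1,\dots,z_q=y$ outside $Y$ such that*

$$
\Delta(Y\cup\{z_1,\dots,z_{i-1}\},z_i)\le\Gamma,\qquad i=1,\dots,q .
$$

*Proof.* We first show that $\operatorname{mag}(Y)\le C_0|Y|$, by an argument for shift invariant spaces in the manner of Borwein and Erdélyi (2006). Let $B_r$ be the ball of radius $r$ about the origin, and let $W$ be the complex span of the functions $e^{i\xi\cdot y}$, $y\in Y$. Take a basis of $W$ that is orthonormal in $\mathcal L^2(B_1)$. The sum of its squared moduli has integral $|Y|$, so it is at most $|Y|/|B_1|$ at some $\xi_0\in B_1$. If $\varphi\in W$, then also $\varphi(\cdot-\xi_0)\in W$, and the Cauchy–Schwarz inequality gives

$$
|\varphi(0)|^2\le\frac{|Y|}{|B_1|}\int_{B_2}|\varphi|^2 .
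$$

Since $S$ is bounded below on $B_2$, (2) yields $\chi(f)^2\le C_0|Y|\,\|f\|^2$ on $\mathcal H_Y$. Put $\Gamma=C_0+2$.

Next, $z\mapsto\Delta(Y,z)$ is continuous outside $Y$. It tends to one at infinity, because $P_YK_z\to0$. We claim that it extends continuously to a whole line through $y$. If $d\ge2$, take a line that avoids $Y$. If $d=1$, let $z$ approach a point $y_0\in Y$ and put $f_z=(K_z-K_{y_0})/\|K_z-K_{y_0}\|$. Since $\chi(f_z)=0$,

$$
\Delta(Y,z)=\frac{\chi(P_Yf_z)^2}{1-\|P_Yf_z\|^2}.
$$

There are two cases.

- If $\int\xi^2S<\infty$, then $f_z$ has one-sided limits $f$ and $-f$ in $\mathcal H$. Under (2), $f$ corresponds to a multiple of $\xi e^{i\xi y_0}$, so $f\notin\mathcal H_Y$. Thus $\Delta$ has the same finite limit from both sides.
- If $\int\xi^2S=\infty$, Fatou's lemma gives $\|K_z-K_{y_0}\|/|z-y_0|\to\infty$. Then $\langle f_z,\varphi\rangle\to0$ for every Lipschitz $\varphi\in\mathcal H$. Such functions are dense, since they include the band-limited ones. So $P_Yf_z\to0$ and $\Delta\to0$.

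This proves the claim.

If $\Delta(Y,y)\le\Gamma$, add $y$ and stop. Otherwise the intermediate value theorem gives $z\notin Y\cup\{y\}$ with $C_0+1<\Delta(Y,z)<\Gamma$. Add $z$ to $Y$ and repeat. Each repetition increases $\operatorname{mag}(Y)-C_0|Y|$ by more than one. This quantity is never positive, so the procedure stops. ∎

### 3.3 Building the measure

We prove Proposition 4. Put $\kappa=3$ for rapidly decaying kernels and $\kappa=e^{2\Gamma}+1$ for slowly decaying ones.

Call a finitely supported measure *good* if all its eigenpairs are simple and, for some finite set $J$ of indices, its spectrum consists of exactly $m_j$ eigenvalues in $I_j$ for each $j\in J$, with eigenfunctions satisfying $\|e\|_\infty^2<\kappa/m_j$. We describe two operations. Each turns a good measure $\nu$ into a good measure $\nu'\ge\nu$, and moves the existing eigenpairs arbitrarily little in $\mathbb R\times\mathcal H$.

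**Adding an index $j\notin J$.** There is a good measure with index set $\{j\}$. In the rapid case, apply Lemma 8 to $\Lambda_j\delta_0$. In the slow case, take a measure with two atoms and use Lemma 7 with

$$
P(c)=\Big(\sum_ic_i\Big)\Big(\Big(\sum_ic_i\Big)^2-c^{\mathsf T}Gc\Big). \tag{12}
$$

This polynomial is nonzero whenever there are at least two atoms, because $G$ then has rank at least two. We obtain an eigenpair with $\rho\notin\{0,1\}$. It is simple because $G$ has positive entries, and $\rho^2\le\mathbf 1^{\mathsf T}G^{-1}\mathbf 1\le2$. Rescale the measure so that the eigenvalue is $\Lambda_j$, and use the second assertion of Lemma 9.

Add to $\nu$ a distant translate of this good measure. The integral operator of the sum tends to the direct sum of the two operators, whose spectra are simple and disjoint. By (5), the eigenpairs of the sum approach those of $\nu$ and the translates of those of the new measure. So the sum is good if the translation is large enough.

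**Adding a point $z$.** Let $Y\ne\emptyset$ be the support of $\nu$ and let $z\notin Y$. In the slow case assume $\Delta(Y,z)<\Gamma+1$.

On $\mathcal H_{Y\cup\{z\}}$, the operator $C_\nu$ has a simple zero eigenvalue with eigenvector $N_{Y,z}$. As $w\to0$, the eigenpairs of $\nu+w\delta_z$ therefore converge to those of $\nu$, except for one, which converges to $(0,N_{Y,z})$. The exceptional eigenvalue is positive and continuous in $w$. Hence there are arbitrarily small $w$ for which it equals $\Lambda_j$ for some $j\notin J$.

Fix such a $w$ and increase all the weights slightly so that the conclusion of Lemma 7 holds. In the rapid case take $P(c)=\zeta\cdot c$, with the vector $\zeta$ that Lemma 8 associates with $Y\cup\{z\}$. In the slow case take (12). The new eigenvalue is still simple and in $I_j$. In the slow case its eigenfunction has $\rho\notin\{0,1\}$ and $\rho^2<\Gamma+1$, so $|\rho^2-1|\le\Gamma$.

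Now spread this eigenfunction over $m_j$ eigenfunctions, by Lemma 8 or Lemma 9. By (6), all sufficiently late terms of the remote extension are good.

**Iteration.** Fix a dense sequence $y_1,y_2,\dots$ in $\mathbb R^d$ and start from the zero measure. In round $i$, add the index $i$ if it is missing, and then add the point $y_i$ if it is missing.

In the slow case we reach $y_i$ through the list of points given by Lemma 10. The atoms created while adding one point of the list do not obstruct the later ones. As these atoms recede, the Gram matrices become block diagonal, so the values of $\Delta$ for the remaining points change by $o(1)$ and can be kept below $\Gamma+1$.

**Passage to the limit.** When an eigenpair of group $j$ is created, surround it by a small closed ball in $\mathbb R\times\mathcal H$ on which $\lambda\in I_j$ and $\|e\|_\infty^2\le\kappa/m_j$. Choose these balls with disjoint projections on $\mathbb R$. Only finitely many eigenpairs exist at each step. We can therefore make all later displacements summable, and so small that no eigenpair leaves its ball.

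This gives measures $\nu_1\le\nu_2\le\dots$ whose limit $\mu$ has full support. Each eigenpair converges to some $(\lambda_k,e_k)$, and the $e_k$ are orthonormal. Since $\Lambda_j\to0$, the eigenvalues outside finitely many groups are uniformly small. Thus $C_{\nu_i}$ converges in norm to the operator $f\mapsto\sum_k\lambda_k\langle f,e_k\rangle e_k$, and monotone convergence gives (3).

If $f\in\mathcal H$ is orthogonal to all the $e_k$, then $\int f^2d\mu=0$. Since $f$ is continuous and $\mu$ has full support, $f=0$. So the $e_k$ form an orthonormal basis, and after sorting the eigenvalues we have the required Mercer expansion. ∎

### 3.4 Choice of the spectrum

We now complete the proofs of Theorems 2 and 3. In Proposition 4 the intervals $I_j$ are disjoint, so the groups of eigenvalues appear in the order of $j$. Moreover

$$
\|\psi_k\|_\infty^2\le\frac{2\kappa}{m_j\Lambda_j}\qquad\text{whenever }\lambda_k\in I_j. \tag{13}
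$$

*Power laws.* For $\gamma\ge1$ take $\Lambda_j=2^{-\gamma j}$ and $m_j=2^{j-1}$. Group $j$ has the indices $2^{j-1}\le k<2^j$. Hence $\lambda_k\asymp k^{-\gamma}$ and $\|\psi_k\|_\infty^2=O(k^{\gamma-1})$. For $\gamma=1$ this is part 2 of Theorem 2.

For $\gamma>1$ the total mass $\sum\lambda_k$ is finite. Normalizing it changes eigenvalues and eigenfunctions only by constant factors. A smaller growth exponent would contradict (4). This proves part 2 of Theorem 3.

*Part 3 of Theorem 2.* Necessity follows from Section 3.1. Conversely, suppose $\limsup ka_k>b>0$. Choose integers $n_j$ with $n_1\ge2$, $n_{j+1}\ge4n_j$ and $n_ja_{n_j}>b$. Let $m_j$ be the power of two in $(n_j/4,n_j/2]$ and let $\Lambda_j=b/(2n_j)$.

An eigenvalue of group $j$ has index $k\le m_1+\dots+m_j\le n_j$. Therefore $\lambda_k\le b/n_j<a_{n_j}\le a_k$. By (13), $\|\psi_k\|_\infty^2\le16\kappa/b$.

*Part 1 of Theorem 3.* Choose increasing powers of two $m_j$ with $\omega_{m_j}^2\ge2^j$, and let $\Lambda_j=2^{-j}/m_j$. The total mass is at most $\sum_j2m_j\Lambda_j<\infty$. An eigenvalue of group $j\ge2$ has index $k>m_{j-1}$, so (13) gives $\|\psi_k\|_\infty^2\le\kappa2^{j+1}\le4\kappa\omega_k^2$. Normalizing the measure completes the proof. ∎

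### 3.5 The Gaussian kernel with a smooth density

We prove Theorem 5. By a change of scale we may take $\eta=1$. The first step extends Lemma 8 to general measures and multiple eigenvalues.

**Lemma 11.** *Let $K$ be the Gaussian kernel, $\nu$ a finite measure with compact support, $\Lambda>0$ an eigenvalue of $\nu$ and $n$ an even integer. Then some eigenfunction for $\Lambda$ can be spread over $n$ eigenfunctions with constant $2$.*

*Proof.* Let $V\subset\mathcal H$ be the eigenspace and $P_V$ the projection onto it. Take a nonzero $f\in V$ and a unit vector $\mathbf n$ such that $f$ is not identically zero on the line $\mathbb R\mathbf n$. By (5),

$$
\Phi(z)=e^{z^2}f(z\mathbf n)=\Lambda^{-1}\int e^{2z\,\mathbf n\cdot y}e^{-|y|^2}f(y)\,d\nu(y)
$$

extends to a nonzero entire function of exponential type, bounded on the imaginary axis.

Suppose that $e^{Cz}\Phi(z)$ were bounded on the positive axis for every $C$. The Phragmén–Lindelöf principle, applied in the two right quadrants and then in the right half-plane, would bound it there by $\sup_{i\mathbb R}|\Phi|$. Letting $C\to\infty$ would give $\Phi=0$. So there are $C$ and $R=R_l\to\infty$ with $|f(R\mathbf n)|\ge e^{-R^2-CR}$.

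Put $x_1=R\mathbf n$ and $g=\|P_VK_{x_1}\|$. This lower bound and (5) give $g=e^{-R^2+O(R)}$. Along a subsequence $P_VK_{x_1}/g$ converges to a unit vector $e\in V$.

Place the atoms as in Lemma 8, with $F(L)=g$, so that $L=R+O(1)$. Then $\|E_l\|\le e^{-R^2+O(R)}$, and hence $\|E_l\|^2=o(g)$. The entry of $E_l$ between $f'/\sqrt\Lambda$, for $f'\in V$, and $\iota_1$ is $\Lambda g(\langle f',e\rangle+o(1))$. Entries between non-neighbours are at most $e^{-4R^2+O(R)}=o(g)$.

Lemma 6 applies, with $Q$ the direct sum of the path matrix of Lemma 8 and a zero matrix of size $\dim V-1$. Since $n$ is even, the path has no zero eigenvalue. Its $n$ eigenvalues are therefore simple eigenvalues of $Q$, and the conclusion follows as before. ∎

**The construction.** We build increasing finite measures $\nu_i$ with compact support, together with a growing finite list of *marked* simple eigenpairs. Start from $\nu_0=\mu_0$ with nothing marked. Step $i\ge1$ has three parts.

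1. Add a nonnegative density $w_i\in C_c^\infty$ that is positive on the ball $B_i$ and has $C^i$ norm less than $2^{-i}\epsilon$.
2. Let $\Lambda_i$ be the largest unmarked eigenvalue, which exists because the operator now has infinite rank. Let $n_i$ be the smallest even integer greater than $4/\Lambda_i$. Apply Lemma 11 and mark the $n_i$ resulting eigenpairs. By (6), we can ensure that they satisfy
$$
\|e\|_\infty^2<\Lambda_i/2<\lambda<2\Lambda_i. \tag{14}
$$
3. Replace each of the $n_i-1$ new atoms by a narrow smooth nonnegative bump of the same mass. We take the atoms so far away that the bumps are supported outside $B_{i+1/\epsilon}$.

Parts 1 and 3 can be made to change $C_\nu$ arbitrarily little in norm. In part 2 the new integral operator is arbitrarily close to $T_\nu\oplus\Lambda_iI$. As in Section 3.3, we can thus keep the marked eigenpairs simple at every step and make them converge, with (14) preserved in the limit. We can also keep all unmarked eigenvalues below $2^{2^{-i}}\Lambda_i$ until $\Lambda_{i+1}$ is selected. In particular

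$$
\Lambda_i\le2\Lambda_j\qquad\text{for }j<i. \tag{15}
$$

**Decay of the $\Lambda_i$.** A bump $b$ of mass $m$ centred at $x$ satisfies

$$
\int f^2b\le2mf(x)^2+2\int(f(y)-f(x))^2b(y)\,dy .
$$

Define quadratic forms on $\mathcal H$ by $\mathcal D_0(f)=\int f^2d\mu_0$ and

$$
\mathcal D_i(f)=\int f^2w_i+2\sum_{b}\int(f(y)-f(x_b))^2b(y)\,dy,
$$

where $b$ runs over the bumps of step $i$ and $x_b$ is the centre of $b$. Let $\mathcal D=\sum_{i\ge0}\mathcal D_i$.

The functions $\varphi_\alpha(x)=\sqrt{2^{|\alpha|}/\alpha!}\;x^\alpha e^{-|x|^2}$, indexed by multi-indices, form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). For every ball $B$ and every $q>0$ we have $\sum_\alpha\sup_B|\varphi_\alpha|^{2q}<\infty$. Hence $\sum_\alpha\mathcal D_i(\varphi_\alpha)^q$ is finite for all $i$ and $q$. By dominated convergence, taking $w_i$ small and the bumps narrow, we can require in addition that

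$$
\sum_\alpha\mathcal D_i(\varphi_\alpha)^{1/i}\le2^{-i}\qquad(i\ge1).
$$

The same bound then holds for every exponent $q\ge1/i$. By subadditivity, $\sum_\alpha\mathcal D(\varphi_\alpha)^q<\infty$ for all $q\in(0,1]$. So $\mathcal D$ is the form of a trace class operator. By Jensen's inequality its eigenvalues $d_1\ge d_2\ge\dots$ satisfy $\sum_id_i^q\le\sum_\alpha\mathcal D(\varphi_\alpha)^q<\infty$.

Let $\nu$ be the measure at the moment when $\Lambda_i$ is selected. By (14) and (15), there is a subspace of dimension $1+\sum_{j<i}n_j$ on which $\int f^2d\nu\ge\Lambda_i\|f\|^2/4$. The functions in this subspace that vanish at the $\sum_{j<i}(n_j-1)$ existing centres form a space of dimension at least $i$. On that space $\mathcal D(f)\ge\int f^2d\nu$. The min-max principle gives $\Lambda_i\le4d_i$, and therefore

$$
\sum_i\Lambda_i^q<\infty\qquad\text{for every }q>0 .
$$

**The limit.** The limit measure is $\mu_0+w\,dx$. The function $w$ is smooth and positive, and it is smaller than $\epsilon$ on $B_{1/\epsilon}$. The unmarked eigenvalues of $\nu_i$ are at most $2\Lambda_i$, which tends to zero. As in Section 3.3, the limits of the marked eigenpairs therefore give a Mercer expansion.

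By (14), $\|\psi_k\|_\infty\le1$. Finally, for $p>1$,

$$
\sum_k\lambda_k^p\le\sum_i\Big(\frac4{\Lambda_i}+2\Big)(2\Lambda_i)^p<\infty .
$$

This proves Theorem 5. ∎

### 3.6 An explicit example

For the Laplace kernel $K(x,y)=e^{-|x-y|}$ on the line, a simple measure attains the optimal rate. Let $d\mu=w\,dx$ with

$$
w(x)=2^{-j}\quad\text{for }2^j-1\le|x|<2^{j+1}-1,\qquad j=0,1,\dots
$$

Each of the intervals $\pm[2^j-1,2^{j+1}-1]$ has mass one. Here $\|f\|^2=\frac12\int(f^2+f'^2)$. Since $w$ is positive and tends to zero, the inclusion of $\mathcal H$ in $\mathcal L^2_\mu$ is injective and compact. So there is a Mercer expansion, and its eigenfunctions are $C^1$ solutions of $\psi''=(1-2w/\lambda)\psi$.

Let $|\psi|$ attain its maximum $M$ at a point $x_0$ of one of these intervals, say $I$. Then $\psi'(x_0)=0$. On $I$ we must have $\psi(x)=\pm M\cos(q(x-x_0))$ for some $q\ge0$, because a hyperbolic cosine would exceed $M$. The mean of $\cos^2$ over any interval containing the origin is at least $\frac12-\frac1{2\pi}>\frac13$. Thus $1\ge\int_I\psi^2d\mu\ge M^2/3$, and all the eigenfunctions are bounded by $\sqrt3$.

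Imposing Neumann conditions at the ends of the intervals can only increase the number of eigenvalues above $\lambda$. This number is therefore at most

$$
2\sum_{j:\,2^j<2/\lambda}\Big(1+\frac{2^j}{\pi}\sqrt{\frac{2^{1-j}}\lambda}\Big)=O(1/\lambda),
$$

so $\lambda_k=O(1/k)$.

## References

D. Barzilai and O. Shamir. Generalization in kernel regression under realistic assumptions. arXiv:2312.15995, 2023.

M. Bisiacco and G. Pillonetto. Gaussian kernel expansion with basis functions uniformly bounded in $\mathcal L_\infty$. arXiv:2410.01394, 2024.

P. Borwein and T. Erdélyi. Nikolskii-type inequalities for shift invariant function spaces. *Proceedings of the American Mathematical Society*, 134, 2006.

Y. Colin de Verdière. Construction de laplaciens dont une partie finie du spectre est donnée. *Annales scientifiques de l'École Normale Supérieure*, 20, 1987.

P. Dommel and A. Pichler. On the approximation of kernel functions. arXiv:2403.06731, 2024.

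A. Giaretta, M. Bisiacco and G. Pillonetto. Kernel-based function learning in dynamic and non stationary environments. arXiv:2310.02767, 2023.

B. Helffer and J. Sjöstrand. Multiple wells in the semi-classical limit I. *Communications in Partial Differential Equations*, 9, 1984.

R. Hempel, T. Kriecherbauer and P. Plankensteiner. Discrete and Cantor spectrum for Neumann Laplacians of combs. *Mathematische Nachrichten*, 188, 1997.

D. Janz, A. Akhavan and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

T. Leinster. The magnitude of metric spaces. *Documenta Mathematica*, 18, 2013.

S. Mendelson and J. Neeman. Regularization in kernel learning. *Annals of Statistics*, 38, 2010.

H. Q. Minh, P. Niyogi and Y. Yao. Mercer's theorem, feature maps, and smoothing. In *Conference on Learning Theory*, 2006.

A. M. Olevskii. *Fourier Series with Respect to General Orthogonal Systems*. Springer, 1975.

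C. E. Rasmussen and C. K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39, 1938.

I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*, 52, 2006.

I. Steinwart, D. Hush and C. Scovel. Optimal rates for regularized least squares regression. In *Conference on Learning Theory*, 2009.

H. Sun. Mercer theorem for RKHS on noncompact sets. *Journal of Complexity*, 21, 2005.

S. Vakili, K. Khezeli and V. Picheny. On information gain and regret bounds in Gaussian process bandits. In *Artificial Intelligence and Statistics*, 2021.

D.-X. Zhou. The covering number in learning theory. *Journal of Complexity*, 18, 2002.
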